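\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\flr}[1]{\lfloor #1 \rfloor}

\title{Strategyproof Temporal Voting: Deterministic, Asymptotically Proportional Rules Are Asymptotically Serial Dictators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\vspace{1cm}
\setcounter{tocdepth}{2}
\tableofcontents
\end{titlepage}

\begin{abstract}
In temporal voting, $n$ voters submit approvals in each of $T$ rounds, and one alternative wins each round. Borodin and Lueger showed that Temporal Serial Dictator, which lets the voters decide in turn, is strategyproof (SP) and satisfies proportional justified representation (PJR) asymptotically. They asked whether it characterizes the rules with these properties. We show that it does, for deterministic rules, when each round has at least two alternatives and every nonempty approval set is allowed. For fixed $n\ge2$, an SP rule satisfies PJR asymptotically if and only if the rounds can be divided evenly among the voters, independently of their approvals, so that on every profile the winner is approved by the round's owner in all but $o(T)$ rounds. It is enough that each single voter is guaranteed satisfaction $T/n-o(T)$. The rule may be offline, and no efficiency, unanimity or anonymity is assumed. For online SP rules we prove an exact statement: a voter who is guaranteed satisfaction $g$ can force any outcome on a fixed set of $g$ rounds. We also show that every deterministic anonymous SP rule, for every $T$, can leave $\flr{n/2}$ voters with identical approvals unsatisfied in all rounds.
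\end{abstract}

\section{Introduction}
Temporal voting asks how a group that makes many decisions can be fair to its members over the whole sequence. Consider a reading group that picks one paper a week. The simplest fair procedure is a rota, on which each week belongs to one member. Nobody has a reason to lie, and everybody gets a share of the weeks. But a rota takes no account of what has happened. A member whose turns fall on weeks when all agree anyway is never compensated for the disputes she loses. One would prefer a procedure that notices who has been served badly and gives that person more say. Such procedures exist, but the known ones reward a member who pretends to dislike a paper that is going to win regardless. Can a more careful design respond to the approvals and remain truthful?

Borodin and Lueger \cite{bl} studied the rota under the name Temporal Serial Dictator (TSD). They showed that it is strategyproof (SP), and that it approaches proportional justified representation (PJR) as the number of rounds grows, although it violates even weak justified representation (wJR) on short instances. They asked whether TSD characterizes the SP rules that are asymptotically proportional.

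The asymptotic viewpoint changes the nature of the problem. Impossibility proofs for strategyproofness and proportionality usually derive a contradiction from a shortfall of one seat. Once a vanishing fraction of the rounds may be given up, the axioms are compatible, and the task is to describe the rules that satisfy them. We show that, among deterministic rules, these are all rotas outside a vanishing fraction of the rounds.

\subsection{Our contributions}
Throughout, rules are deterministic, there are $n\ge 2$ voters, and each round has at least two alternatives. A voter may approve any nonempty set of alternatives, including all of them.

In section \ref{sec:dictators} we show that, under any SP rule, the satisfaction guaranteed to a group with identical approvals is at most the number of rounds that the group dictates (Theorem \ref{thm:dictate}). Here a group dictates a round if it can make any alternative win that round, whatever the others do. It follows that anonymous SP rules guarantee nothing to groups of at most $n/2$ voters. It also follows that no SP rule satisfies wJR for $n\geq 6$, which confirms an incompatibility conjectured in \cite{bl}.

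In section \ref{sec:structure} we pass from what voters can force to what happens on every profile. Let $\Delta$ be $T$ minus the sum of the voters' guarantees. Under any SP rule, each voter is satisfied in all but $8\sqrt{n\Delta T}$ of the rounds she dictates (Theorem \ref{thm:structure}).

In section \ref{sec:online} we sharpen this for online SP rules. Each voter has complete control of a fixed set of rounds whose size equals her guarantee, and she is always satisfied in all but $\Delta$ of them (Theorem \ref{thm:online}). The bound $\Delta$ is tight.

In section \ref{sec:asymptotic} we deduce the main result (Theorems \ref{thm:quant} and \ref{thm:main}). If an SP rule guarantees every voter satisfaction $T/n-e$, then it follows a fixed balanced schedule of dictators in all but $ne+8n^2\sqrt{eT}$ rounds. If it is online, then it does so in all but $n(n+1)e$ rounds. Hence, for SP rules and fixed $n$, three properties are equivalent: asymptotic proportionality for single voters, asymptotic PJR, and being asymptotically a serial dictator.

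\section{Preliminaries}

\subsection{The model}
We use the model of \cite{bl}. The voters are $N=\{v_1,\dots,v_n\}$ and the rounds are $[T]=\{1,\dots,T\}$. Round $t$ has a finite set $C_t$ of alternatives, with $|C_t|\geq 2$. We call $C^T=(C_1,\dots,C_T)$ the \emph{agenda}. A \emph{ballot} is a sequence $x=(x_1,\dots,x_T)$ of nonempty sets $x_t\subseteq C_t$. A profile $A^T$ specifies a ballot $A^T(v_i)=(A_1(v_i),\dots,A_T(v_i))$ for each voter. A voting rule $\vr$ maps an agenda and a profile to an outcome $\vr(A^T)\in C_1\times\dots\times C_T$. The agenda is fixed except when we let $T$ grow, and all objects that we construct may depend on it.

A rule is \emph{online} if the winner of each round is independent of the approvals in later rounds. We allow an online rule to know $T$ and the agenda, so this includes the semi-online rules of \cite{chandak}. Rules are not assumed to be online unless we say so.

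A ballot $x$ \emph{abstains} in round $t$ if $x_t=C_t$. Its \emph{support} $\supp(x)$ is the set of rounds in which it does not abstain. The ballot $x|_S$ equals $x$ on $S\subseteq[T]$ and abstains elsewhere. For an outcome $w$ we put
\[
\loss(x,w)=|\{t: w_t\notin x_t\}|,
\]
and we say that $w$ \emph{satisfies} $x$ if the loss is zero. The \emph{opposite} ballot $\bar x$ approves $C_t\setminus x_t$ for $t\in\supp(x)$ and abstains elsewhere. For every outcome $w$,
\begin{equation}\label{eq:zerosum}
\loss(x,w)+\loss(\bar x,w)=|\supp(x)|.
\end{equation}

\subsection{Definitions}
The satisfaction $\sat(G,\vr(A^T))$ of a group $G\subseteq N$ counts the rounds whose winner is approved by at least one member of $G$. The group is \emph{$\ell$-cohesive} if its members approve a common alternative in each of $\ell$ rounds.

\begin{definition}[Strategyproofness (SP)]
A rule $\vr$ is SP if for every voter $v_i$, all ballots $A^T_{-i}$ of the others, and all ballots $x,x'$,
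\[
\loss(x,\vr(A^T_{-i},x))\le \loss(x,\vr(A^T_{-i},x')).
\]
\end{definition}

We always mean this full notion, also for online rules, and never the myopic relaxation OSP of \cite{bl}.

\begin{definition}[PJR and wJR]
A rule satisfies PJR if every $\ell$-cohesive group $G$ has satisfaction at least $\flr{\ell|G|/n}$ on every instance. It satisfies wJR if every $T$-cohesive group of at least $n/T$ voters has positive satisfaction on every instance.
\end{definition}

\begin{definition}[Asymptotic PJR]
For fixed $n$, a rule satisfies PJR asymptotically if there is a sequence $\varepsilon_T\to0$ such that, on every instance with $T$ rounds, every $\ell$-cohesive group $G$ has satisfaction at least $(1-\varepsilon_T)\flr{\ell|G|/n}$.
\end{definition}

This is the property that \cite{bl} establishes for TSD.

\begin{definition}[Schedule]
A schedule is a map $d:[T]\to N$. It is balanced if each voter receives $\flr{T/n}$ or $\lceil T/n\rceil$ rounds. A rule $\vr$ follows $d$ with at most $r$ exceptions if, for every profile $A^T$,
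\[
|\{t:\vr(A^T)_t\notin A_t(d(t))\}|\le r .
\]
\end{definition}

The schedule is chosen before the profile. TSD follows a periodic balanced schedule with no exceptions. The definition leaves open the order of the turns and the choice among the alternatives that $d(t)$ approves. Both freedoms are needed. For example, one may permute the rounds of TSD, or run approval voting with a fixed tie-breaking order inside the dictator's approval set, and keep both SP and asymptotic PJR.

\begin{definition}[Guarantee and slack]
The guarantee of voter $v_i$ under $\vr$ is $g_i=\min_{A^T}\sat(v_i,\vr(A^T))$. The slack of $\vr$ is $\Delta=T-\sum_{i}g_i$.
\end{definition}

\section{Related work}
Lackner \cite{lackner} introduced the framework as perpetual voting, and Bulteau et al.\ \cite{bulteau} adapted the justified representation axioms to it. Chandak et al.\ \cite{chandak} showed that Phragm\'en's rule satisfies PJR online. Elkind et al.\ \cite{ent} showed that round-by-round approval voting is SP and that no deterministic rule maximizing egalitarian welfare is. They also study individual proportionality, which in our model reads $g_i\ge\flr{T/n}$. Lackner et al.\ \cite{freeriding} showed that all Thiele and OWA rules other than the utilitarian rule can be manipulated by free-riding. These results concern particular objectives or families of rules. The closest work is that of Borodin and Lueger \cite{bl}, whose question we answer. They pose it by analogy with the role of the Like mechanism in online fair division \cite{aw}.

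For committee elections, Peters \cite{peters} proved that strategyproofness and weak forms of proportionality and efficiency are incompatible. Delemazure et al.\ \cite{party} proved an impossibility for anonymous rules in party-approval elections. These correspond to temporal elections with static approvals, so their result excludes anonymous SP temporal rules satisfying wJR, for suitable parameters. They also observe that their axioms are compatible when the number of seats is a multiple of $n$. Corollary \ref{cor:anon} shows that anonymous rules have no such escape when approvals can change over time.

Our theorem is in the tradition of Gibbard \cite{gibbard} and Satterthwaite \cite{satterthwaite}. On product sets of outcomes, SP rules are known to decompose issue by issue when the domain of separable preferences is rich and the range is full \cite{bsz,lbs}. Barber\`a et al.\ \cite{bmn} treat restricted ranges, and Ju \cite{ju} treats indifferences under an independence axiom. In these domains a voter can care more about one issue than about several others together. In temporal voting all rounds count equally, and decomposability fails, as the rule in Proposition \ref{prop:tight} illustrates. For private goods and two additive agents, Amanatidis et al.\ \cite{abcm} characterize the truthful mechanisms and derive limits on their fairness.

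We borrow two standard tools. One is to treat voters with equal ballots as a single voter, as in \cite{peters,party}. The other is to reason about the set of outcomes that one player can reach given the other's ballot, as in Barber\`a and Peleg \cite{bp}.

\section{Guarantees require dictators}\label{sec:dictators}
In sections \ref{sec:dictators} to \ref{sec:online}, $\vr$ is an SP rule, $G$ is a nonempty proper subset of $N$, and $H=N\setminus G$. We write $f(x,y)$ for the outcome when all members of $G$ submit $x$ and all members of $H$ submit $y$.

\begin{definition}[Forcing and dictating]
Let $L_G(x)$ be the largest value of $\loss(x,\vr(A^T))$ over the profiles in which all members of $G$ submit $x$. The group $G$ forces $x$ if $L_G(x)=0$. It dictates round $t$ if, for every $c\in C_t$, it forces the ballot that approves only $c$ in round $t$ and abstains elsewhere. We write $D(G)$ for the set of rounds that $G$ dictates, and $g(G)=T-\max_x L_G(x)$ for its guarantee.
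\end{definition}

For $G=\{v_i\}$ we write $L_i$ and $D_i$, and we have $g(G)=g_i$. Two disjoint groups cannot dictate the same round, since they could demand different winners.

\begin{lemma}\label{lem:bloc}
Let $x$ be a ballot.
\begin{enumerate}
\item[(i)] Fix the ballots of $H$. Among all joint reports of $G$, the loss of the outcome with respect to $x$ is smallest when every member submits $x$.
\item[(ii)] $L_G(x)=\loss(x,f(x,\bar x))$, and $L_G(x)+L_H(\bar x)=|\supp(x)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), start from any joint report and let the members switch to $x$ one at a time. By SP, no switch increases the loss with respect to $x$. For (ii), apply (i) to $H$ and $\bar x$. By \eqref{eq:zerosum}, the group $H$ maximizes the loss with respect to $x$ by submitting $\bar x$. This is the first identity. Symmetrically, $L_H(\bar x)=\loss(\bar x,f(x,\bar x))$, and \eqref{eq:zerosum} gives the second.
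\end{proof}

By (i), $f$ is an SP rule for two players. Also by (i), if a group has some report under which the outcome always satisfies $x$, then it forces $x$.

We will twice use a \emph{binary restriction} of $f$. Split each $C_t$ into two nonempty sides, named $0$ and $1$. Consider only ballots that approve one side or abstain in each round, and record an outcome by the string of sides in $\{0,1\}^T$ to which its winners belong. This string determines the loss of every ballot considered. We write $0_S1_{S'}$ for the ballot that approves side $0$ on $S$, approves side $1$ on $S'$, and abstains elsewhere. A string $u\in\{0,1\}^T$ is itself a ballot. The \emph{menu} of $G$ against $y$ is
\[
Q(y)=\{f(x,y): x \text{ is a ballot of the restriction}\}\subseteq\{0,1\}^T .
\]
Strategyproofness for the two players says the following.
\begin{enumerate}
\item[(M1)] $f(x,y)$ minimizes $\loss(x,\cdot)$ over $Q(y)$. In particular, $f(u,y)=u$ for all $u\in Q(y)$.
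\item[(M2)] $\loss(y,f(x,y))\le\loss(y,f(x,y'))$ for all $x,y,y'$.
\end{enumerate}
The restriction is closed under opposites. So by Lemma \ref{lem:bloc}(ii), $H$ forces $y$ under $\vr$ if and only if every string in $Q(y)$ satisfies $y$.

A group that forces two ballots separately need not force them together. The next lemma shows that, when one of the two concerns a single round, it does force some ballot on the union of their supports.

\begin{lemma}\label{lem:extend}
Suppose that $H$ forces a ballot with support $K$ and a ballot with support $\{t\}$, where $t\notin K$. Then $H$ forces a ballot with support $K\cup\{t\}$.
\end{lemma}
\begin{proof}
Choose a binary restriction in which the two ballots are $0_K$ and $0_{\{t\}}$. If every string in $Q(0_K)$ is $1$ at $t$, then $H$ forces $0_K1_{\{t\}}$ and we are done. So assume that some string in $Q(0_K)$ is $0$ at $t$. Since all strings in $Q(0_K)$ are $0$ on $K$, (M1) gives
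\begin{equation}\label{eq:free}
f(x,0_K)\text{ is $0$ on }K\cup\{t\}\quad\text{whenever }\supp(x)\subseteq K\cup\{t\}\text{ and $x$ approves only side $0$ at $t$.}
\end{equation}

Let $J\subseteq K$ be maximal such that $H$ forces $0_{J\cup\{t\}}$; the empty set has this property. We claim that every string in $Q(0_{J\cup\{t\}})$ is $1$ on $K\setminus J$. Then $H$ forces $0_{J\cup\{t\}}1_{K\setminus J}$, as required.

Suppose instead that some $q\in Q(0_{J\cup\{t\}})$ has $q_z=0$ with $z\in K\setminus J$. Put $y=0_{J\cup\{z,t\}}$. By maximality of $J$, some $u\in Q(y)$ does not satisfy $y$. Let $\hat u=u|_{K\cup\{t\}}$. By (M1), $f(\hat u,y)$ equals $u$ on $K\cup\{t\}$. So by (M2),
\[
1\le \loss(y,u)\le\loss(y,f(\hat u,0_K)).
\]
The right-hand side is at most $1$, because $H$ forces $0_K$. By \eqref{eq:free}, it is $0$ if $u_t=0$. Hence $u_t=1$, and this is the only round in which $u$ violates $y$. In particular $u_z=0$.

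Now let $x=0_{\{z\}}1_{\{t\}}$. The string $u\in Q(y)$ satisfies $x$, so $f(x,y)$ satisfies $x$ and therefore violates $y$ at $t$. On the other hand, every string in $Q(0_{J\cup\{t\}})$ is $0$ on $J\cup\{t\}$, and $q$ is also $0$ at $z$. By (M1), $f(x,0_{J\cup\{t\}})$ is $0$ at $z$ as well, so it satisfies $y$. This contradicts (M2).
\end{proof}

\begin{theorem}\label{thm:dictate}
Under any SP rule, $H$ forces a ballot whose support is $[T]\setminus D(G)$. Consequently $g(G)\le|D(G)|$.
\end{theorem}
\begin{proof}
For each $t\notin D(G)$, there is a ballot with support $\{t\}$ that $G$ does not force. By Lemma \ref{lem:bloc}(ii), $H$ forces its opposite. Start from the ballot that abstains everywhere and add these rounds one at a time by Lemma \ref{lem:extend}. We obtain a ballot $p$ with support $[T]\setminus D(G)$ that $H$ forces. Then $L_G(\bar p)=T-|D(G)|$.
\end{proof}

\subsection{Three impossibility results}
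A rule is \emph{anonymous} if permuting the ballots among the voters never changes the outcome.

\begin{corollary}\label{cor:anon}
Let $\vr$ be anonymous and SP. For every $T$ and every group $G$ with $1\le|G|\le n/2$, there is a profile in which all members of $G$ have the same ballot and $G$ has satisfaction $0$.
\end{corollary}
\begin{proof}
If $G$ dictated a round, then so would a disjoint group of the same size. Hence $D(G)=\emptyset$ and $g(G)=0$.
\end{proof}

\begin{corollary}\label{cor:jr}
If $n/2\le T\le n-3$, then no SP rule satisfies wJR. Such a $T$ exists for every $n\ge6$.
\end{corollary}
\begin{proof}
Since $T\geq n/2$, wJR gives $g(G)\ge1$ for every pair $G$, so every pair dictates some round. The pairs that dictate a given round intersect one another, so they form a star or a triangle in the complete graph on $N$. But $n-3$ stars and triangles cannot cover its edges; this is an elementary case of the Lov\'asz--Kneser theorem \cite{lovasz}. Indeed, if there are $s$ stars, choose $m=n-s\geq3$ voters that are not centres of stars. The edges between them must be covered by at most $m-3$ triangles, whereas $\binom m2>3(m-3)$ for all $m$.
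\end{proof}

The next corollary shows that the assumption of nonempty approvals in \cite{bl} is necessary for their positive result.

\begin{corollary}\label{cor:empty}
Suppose that empty approval sets are also allowed. Under every SP rule, there is a profile in which some voter has nonempty approvals in at least $(1-1/n)T$ rounds and has satisfaction $0$. In particular, no SP rule on this domain satisfies PJR asymptotically.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:dictate} to the restriction of the rule to nonempty approvals. The sets $D_i$ are disjoint, so $|D_i|\le T/n$ for some $i$. Let the other voters submit a ballot $p$ with support $K=[T]\setminus D_i$ that they force. With ballot $\bar p$, voter $v_i$ loses every round of $K$. By SP, the outcome then satisfies $p$ whatever she reports. Now give her the approvals of $\bar p$ on $K$ and empty approvals on $D_i$.
\end{proof}

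\section{The structure of strategyproof rules with small slack}\label{sec:structure}
The sets $D_1,\dots,D_n$ are disjoint, and $|D_i|\ge g_i$ by Theorem \ref{thm:dictate}. Thus $\Delta\ge0$, and all but at most $\Delta$ rounds have a dictator. So far, however, a dictator is only known to win one round at a time, by abstaining in all the others. We next show that she can win nearly all of her rounds at once.

The idea is as follows. The others can defeat her in every round that she does not dictate. Suppose that, with a different ballot, they can defeat her in $k$ rounds that she does dictate. We add the demands of the first ballot to the second in batches. Her guarantee supplies a large batch at each step, and each batch weakens the second ballot only slightly. If $k$ were large, the batches would contain more rounds than there are.

\begin{lemma}\label{lem:joint}
Let $D=D(G)$ and $\delta=|D|-g(G)$. Every ballot $x$ with support $D$ has $L_G(x)\le\sqrt{8\delta T}$.
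\end{lemma}
\begin{proof}
Let $K=[T]\setminus D$. By Theorem \ref{thm:dictate}, $\delta\ge0$, and we can choose a binary restriction in which $x=1_D$ and $H$ forces $0_K$. Write $|u|_S$ for the number of ones of a string $u$ in $S$. For $J\subseteq K$, put
\[
y_J=0_{D\cup J},\qquad a(J)=\max\{|u|_D: u\in Q(y_J)\}.
\]
Since $y_\emptyset=\bar x$, the quantity to be bounded is $k:=L_G(x)=|D|-a(\emptyset)$. The guarantee of $G$ gives the following.
\begin{enumerate}
\item[(M3)] For every string $b\in\{0,1\}^T$ and every $y$, some string in $Q(y)$ agrees with $b$ in at least $|D|-\delta$ rounds.
\end{enumerate}

\emph{Step 1: every $u\in Q(y_J)$ has $|u|_J\le\delta$.}
Apply (M3) with $y=0_K$ to the string that equals $u$ on $D$ and $1$ on $K$. All strings in $Q(0_K)$ are $0$ on $K$, so one of them differs from $u$ in at most $\delta$ rounds of $D$. For the same reason, and by (M1), the string $u'=f(u,0_K)$ differs from $u$ in at most $\delta$ rounds of $D$. Since $f(u,y_J)=u$, (M2) gives
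\[
|u|_D+|u|_J=\loss(y_J,u)\le\loss(y_J,u')=|u'|_D\le|u|_D+\delta .
\]

\emph{Step 2: for every $J\subseteq K$ there is a set $Y\subseteq K\setminus J$ with}
\begin{equation}\label{eq:batch}
|Y|\ge|D|-a(J)-2\delta\qquad\text{and}\qquad a(J\cup Y)\le a(J)+2\delta .
\end{equation}
For $Y\subseteq K\setminus J$, let $x_Y=1_D0_Y$, and let
\[
s_Y(u)=|u|_D+|Y|-|u|_Y
\]
be the number of rounds of $D\cup Y$ in which $u$ agrees with $x_Y$. By (M1), $f(x_Y,y)$ maximizes $s_Y$ over $Q(y)$. Call $Y$ \emph{sufficient} if some $u\in Q(y_J)$ has $s_Y(u)\ge|D|-2\delta$. The set $K\setminus J$ is sufficient: by (M3), some $u\in Q(y_J)$ agrees with $1_{D\cup J}0_{K\setminus J}$ in at least $|D|-\delta$ rounds, and by Step 1 at most $\delta$ of these lie in $J$.

Let $Y$ be a minimal sufficient set and let $q=f(x_Y,y_J)$. Then
\[
|D|-2\delta\le s_Y(q)\le a(J)+|Y|,
\]
which is the first inequality in \eqref{eq:batch}. Moreover $q$ is $0$ on $Y$. Otherwise we could delete from $Y$ a round in which $q$ is $1$ without changing $s_Y(q)$, contradicting minimality.

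Let $r=f(x_Y,y_{J\cup Y})$. By (M2) and Step 1,
\[
|r|_D\le\loss(y_{J\cup Y},r)\le\loss(y_{J\cup Y},q)=|q|_D+|q|_J\le a(J)+\delta .
\]
Take any $u\in Q(y_{J\cup Y})$. Step 1, applied to $J\cup Y$, gives $|u|_Y\le\delta$. Since $r$ maximizes $s_Y$ over this menu,
\[
|u|_D+|Y|-\delta\le s_Y(u)\le s_Y(r)\le a(J)+\delta+|Y| .
\]
This is the second inequality in \eqref{eq:batch}.

\emph{Step 3: iteration.}
Start from $J=\emptyset$, and repeatedly replace $J$ by $J\cup Y$. Before the $j$th step we have $a(J)\le a(\emptyset)+2\delta(j-1)$, so this step adds at least $k-2\delta j$ new rounds of $K$. Therefore
\[
\sum_{j\ge1}\max(0,k-2\delta j)\le|K| .
\]
If $\delta=0$, this implies $k=0$. If $\delta>0$ and $k>2\delta$, the sum is at least
\[
\int_1^\infty\max(0,k-2\delta \tau)\,d\tau=\frac{(k-2\delta)^2}{4\delta}.
\]
So in all cases $k\le2\sqrt\delta\,(\sqrt\delta+\sqrt{|K|})$. As $\delta+|K|\le T$, this is at most $\sqrt{8\delta T}$.
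\end{proof}

A voter who can win her rounds might still, on some profile, be given other rounds in their place. The next lemma bounds such trades. The point is that the other voters can protect their own rounds, so there is little to take from her if she insists on hers.

\begin{lemma}\label{lem:outcome}
Let $B_1,\dots,B_n$ be disjoint sets of rounds, and let $U=T-\sum_j|B_j|$. Suppose that, for each $j$, every ballot $x$ with support $B_j$ has $L_j(x)\le k_j$. Then on every profile, voter $v_i$ is unsatisfied in at most $U+2k_i+\sum_jk_j$ rounds of $B_i$.
\end{lemma}
\begin{proof}
Fix a profile $A^T$ with outcome $w$. Let $S=\{t\in B_i:w_t\notin A_t(v_i)\}$ and $\kappa=\sum_jk_j$. Take $G=\{v_i\}$, and identify $w$ with the ballot that approves only $w_t$ in each round $t$. Lemma \ref{lem:bloc}(i), applied to $H$, gives $f(A^T(v_i),w)=w$.

Let $x$ approve $A_t(v_i)$ for $t\in S$, approve only $w_t$ for $t\in B_i\setminus S$, and abstain elsewhere. Its support is $B_i$. Suppose that $v_i$ submits $x$ and every other voter $v_j$ submits $w|_{B_j}$. The outcome then differs from $w$ in at most $k_j$ rounds of $B_j$ for each $j\ne i$, in at most $|S|+k_i$ rounds of $B_i$, and in at most $U$ further rounds. By Lemma \ref{lem:bloc}(i) again, $u=f(x,w)$ differs from $w$ in at most $|S|+U+\kappa$ rounds.

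Since $\loss(x,u)\le k_i$, voter $v_i$ truly approves $u_t$ in some number $s\ge|S|-k_i$ of the rounds $t\in S$. Outside these $s$ rounds, $u$ and $w$ differ in at most $|S|+U+\kappa-s$ rounds. So when the others submit $w$, reporting $x$ in place of $A^T(v_i)$ raises her true satisfaction by at least
\[
s-(|S|+U+\kappa-s)\ge|S|-U-\kappa-2k_i .
\]
By SP, this is at most $0$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $\vr$ be any SP rule, with guarantees $g_i$ and slack $\Delta$. The sets $D_1,\dots,D_n$ are disjoint, $|D_i|\ge g_i$, and on every profile each voter $v_i$ approves the winner in all but at most $8\sqrt{n\Delta T}$ rounds of $D_i$.
\end{theorem}
\begin{proof}
Only the last claim remains. Let $\delta_j=|D_j|-g_j\ge0$ and $U=T-\sum_j|D_j|\geq0$, so that $U+\sum_j\delta_j=\Delta\le T$. By Lemma \ref{lem:joint}, we may apply Lemma \ref{lem:outcome} with $B_j=D_j$ and $k_j=\sqrt{8\delta_jT}$. We have $U\le\sqrt{n\Delta T}$. Since $n\ge2$, we have $2k_i\le4\sqrt{2\Delta T}\le4\sqrt{n\Delta T}$. Finally, $\sum_jk_j\le\sqrt{8n\Delta T}\le3\sqrt{n\Delta T}$ by the Cauchy--Schwarz inequality.
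\end{proof}

\section{Online voting rules}\label{sec:online}
For online rules, the approximate control of Lemma \ref{lem:joint} can be replaced by exact control, whatever the slack.

\begin{lemma}\label{lem:online}
If $\vr$ is online and SP, then there is a set $E$ of $g(G)$ rounds such that $G$ forces every ballot whose support is contained in $E$.
\end{lemma}
\begin{proof}
For an online SP rule $f$ with two players, put $L(x)=\loss(x,f(x,\bar x))$ and $g=T-\max_xL(x)$. By Lemma \ref{lem:bloc}, $L(x)=\max_y\loss(x,f(x,y))$, and it suffices to find a set of at least $g$ rounds such that $L$ vanishes on the ballots supported in it. We use induction on $T$. The case $T=0$ is trivial.

Let $\varphi(a,b)$ be the winner of round 1 when the players approve $a$ and $b$ in that round. Considering ballots that abstain in all later rounds shows that $\varphi$ is SP. Fixing $a$ and $b$ leaves an online SP rule $f_{a,b}$ on rounds $2,\dots,T$, with its own function $L_{a,b}$.

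We first show that $L_{a,b}$ depends only on the winner $\varphi(a,b)$. Suppose that $\varphi(a,b)=\varphi(a',b)$. Against $(b,\bar x)$, neither of the ballots $(a,x)$ and $(a',x)$ gains by reporting the other, so $L_{a,b}(x)=L_{a',b}(x)$. The same argument for the second player, together with \eqref{eq:zerosum}, shows that $\varphi(a,b)=\varphi(a,b')$ implies $L_{a,b}=L_{a,b'}$. If $\varphi(a,b)=c$, then SP gives $\varphi(\{c\},b)=\varphi(\{c\},\{c\})=c$. Hence $L_{a,b}=L_{\{c\},\{c\}}$. We call this function $L^c$, and we put $g^c=T-1-\max_xL^c(x)$.

We need two facts about a winner $c=\varphi(a,b)$.
\begin{enumerate}
\item[(a)] $g^c\ge g-1$, and $g^c\ge g$ if $c\notin a$. This holds because the ballot $(a,x)$ loses at most $T-g$ rounds against $(b,\bar x)$.
\item[(b)] If $c'=\varphi(a',b)$ and $c,c'\in a$, then $L^c\le L^{c'}$ pointwise. Otherwise some ballot $(a,x)$ would gain by reporting $(a',x)$ against $(b,\bar x)$.
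\end{enumerate}

\emph{Case 1: $\varphi(\{c\},b)=c$ for all $c$ and $b$.}
By SP, $\varphi(a,b)\in a$ for all $a$ and $b$. Taking $a=\{c,c'\}$ in (b) shows that any two functions $L^c$ and $L^{c'}$ are comparable. So one of them, $L^{c^*}$, is pointwise largest. By (a) and induction, there is a set $E'\subseteq\{2,\dots,T\}$ of at least $g-1$ rounds such that $L^{c^*}$ vanishes on the ballots supported in $E'$. Then every $L^c$ vanishes on these ballots, and $\{1\}\cup E'$ is the required set.

\emph{Case 2: $c'=\varphi(\{c\},b)\ne c$ for some $c$ and $b$.}
By (a), $g^{c'}\ge g$. Let $c^0=\varphi(C_1,C_1)$. By SP, $\varphi(C_1,\{c^0\})=c^0$. Let $c''=\varphi(\{c'\},\{c^0\})$. We have $g^{c''}\ge g$, either because $c''=c'$ or by (a). Fact (b), with first-round approvals $C_1$ and $\{c^0\}$, gives $L^{c^0}\le L^{c''}$. Hence $g^{c^0}\ge g$. By induction, there is a set $E'\subseteq\{2,\dots,T\}$ of at least $g$ rounds such that $L^{c^0}=L_{C_1,C_1}$ vanishes on the ballots supported in $E'$. A ballot supported in $E'$ and its opposite both abstain in round 1, so $E'$ is the required set.
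\end{proof}

\begin{theorem}\label{thm:online}
Let $\vr$ be an online SP rule, with guarantees $g_i$ and slack $\Delta$. There are disjoint sets of rounds $E_1,\dots,E_n$ with $|E_i|=g_i$ such that
\begin{enumerate}
\item[(i)] $v_i$ forces every ballot whose support is contained in $E_i$, and
\item[(ii)] on every profile, $v_i$ approves the winner in all but at most $\Delta$ rounds of $E_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:online} gives sets satisfying (i). They are disjoint because $E_i\subseteq D_i$. For (ii), apply Lemma \ref{lem:outcome} with $B_j=E_j$, $k_j=0$ and $U=\Delta$.
\end{proof}

The exceptions in (ii) can occur, and their positions can depend on the profile.

\begin{proposition}\label{prop:tight}
Let $T=qn$, $1\le k\le q/2$, and $C_t=\{0,1\}$ for all $t$. There is an online SP rule with $g_1=q-k$ and $g_j=q$ for $j\ge2$, such that for any $k$ rounds some profile leaves $v_1$ unsatisfied in all of them. Since $\Delta=k\le g_1$, the bound in Theorem \ref{thm:online}(ii) cannot be improved.
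\end{proposition}
\begin{proof}
Run TSD with a fixed choice function, but change the $q$ rounds of $v_1$ as follows. Keep a counter of the times that $1$ has won in these rounds. Alternative $1$ wins if $v_1$ approves it, or if $v_2$ approves only $1$ and the counter is below $k$. Otherwise $0$ wins.

Voter $v_1$ loses at most $k$ of her rounds, and the others lose none of theirs. A voter who approves only $0$ throughout, while all others approve only $1$, receives exactly the stated guarantee. Given a set $S$ of $k$ rounds, let $v_1$ approve only $0$ throughout, and let the others approve only $1$ on $S$ and only $0$ elsewhere. Then $v_1$ loses all of $S$.

The changed rounds do not interact with the others, so it remains to check SP for $v_1$ and $v_2$ on these rounds. Suppose that $v_1$ truthfully loses $m\ge1$ of them, the last being $t$. The counter is below $k$ at the start of round $t$, so she approves $1$ in at most $k-m$ earlier rounds. Consider a misreport. If the counter is still below $k$ at the start of round $t$, she loses the same $m$ rounds. Otherwise $1$ has won at least $k$ times before $t$, and she disapproves of at least $m$ of these winners.

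Voter $v_2$ cannot affect the rounds in which $v_1$ approves $1$. In the other rounds, she is truthfully satisfied whenever she approves $0$. Call the remaining rounds contested. Suppose that some report wins her $j\geq1$ contested rounds, the last being $t$. Then $v_1$ approves $1$ in at most $k-j$ rounds before $t$. The $j$th contested round comes no later than $t$, so the truthful report wins the first $j$ contested rounds.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymptotic}
We now specialize to rules that give every voter nearly a $1/n$ share of the rounds.

\subsection{A characterization of Temporal Serial Dictator}

\begin{theorem}\label{thm:quant}
Let $\vr$ be an SP rule that gives every voter satisfaction at least $T/n-e$ on every profile, where $e\ge0$. Then $\vr$ follows a balanced schedule with at most $ne+8n^2\sqrt{eT}$ exceptions. If $\vr$ is online, it follows a balanced schedule with at most $n(n+1)e$ exceptions.
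\end{theorem}
\begin{proof}
Let $m=\min_ig_i$. Then $0\le\Delta\le T-nm\le ne$, and in particular $m\le\flr{T/n}$. Assign $m$ rounds of $D_i$ to each voter $v_i$. Distribute the remaining $T-nm\le ne$ rounds so that the schedule is balanced. By Theorem \ref{thm:structure}, there are at most $ne+n\cdot8\sqrt{n\cdot ne\cdot T}$ exceptions. For an online rule, use the sets $E_i$ of Theorem \ref{thm:online} instead, which gives at most $ne+n\Delta$ exceptions.
\end{proof}

Two special cases are worth noting. If $n$ divides $T$, then an SP rule that guarantees each voter $T/n$ rounds follows a balanced schedule with no exceptions at all. And for fixed $n$, an online SP rule that satisfies PJR up to an additive constant, as TSD does, follows a balanced schedule with a number of exceptions that is bounded independently of $T$.

\begin{theorem}\label{thm:main}
Fix $n\ge2$, and let $\vr$ be an SP rule, online or offline. The following are equivalent, where the $o(T)$ terms are uniform over agendas and profiles.
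\begin{enumerate}
\item[(a)] $\vr$ satisfies PJR asymptotically.
\item[(b)] $\vr$ gives every voter satisfaction at least $T/n-o(T)$.
\item[(c)] On every agenda, $\vr$ follows a balanced schedule with $o(T)$ exceptions.
\end{enumerate}
\end{theorem}
\begin{proof}
A single voter is $T$-cohesive, so (a) implies (b). Theorem \ref{thm:quant} with $e=o(T)$ shows that (b) implies (c). If $\vr$ follows a balanced schedule with at most $r$ exceptions, then every nonempty group $G$ has
\[
\sat(G,\vr(A^T))\ge|G|\flr{T/n}-r\ge\Bigl(1-\frac{n(r+1)}{T}\Bigr)\frac{T|G|}{n}.
\]
Since $T|G|/n\ge\flr{\ell|G|/n}$ for all $\ell\le T$, (c) implies (a).
\end{proof}

The same conclusion (c) follows from the asymptotic form of any axiom that entitles a single voter to $\flr{T/n}$ rounds. This includes extended justified representation (EJR) and the weak forms of PJR and EJR.

\subsection{The role of abstention}
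Our proofs use ballots that approve every alternative in some rounds. The model of \cite{bl} permits them, and the characterization can fail without them.

\begin{proposition}
Let $n=2$, let $4$ divide $T$, and let $C_t=\{0,1\}$ for all $t$. If voters must approve exactly one alternative per round, then there is an online SP rule with $g_1=g_2=T/2$ that follows no schedule with fewer than $T/4$ exceptions.
\end{proposition}
\begin{proof}
Divide the rounds into blocks of four. In each block, $v_1$ decides the first round and $v_2$ the second. If $0$ wins the second round, then $v_1$ decides the third round and $v_2$ the fourth. Otherwise these two roles are exchanged. Each voter decides half of the rounds, and wins no others when the two always disagree.

The report of $v_1$ affects only rounds that she decides, so she cannot gain by lying. The same holds for $v_2$ outside the second round of a block. A lie in that round costs her one round and gains her at most one, since she wins one of the last two rounds anyway. So the rule is SP.

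Given a schedule, let the voters disagree in every round. In each block, choose the approval of $v_2$ in the second round so that the third round is not decided by its scheduled voter.
\end{proof}

\section{Conclusion and open problems}
For deterministic rules on the full domain of nonempty approvals, taking turns is essentially the only way to combine strategyproofness with asymptotic proportionality. Seeing the future does not help, and neither does giving up efficiency. Outside a vanishing fraction of the rounds, such a rule serves a voter who was fixed before any approvals were submitted. A designer who wants more than this must randomize, restrict the ballots, or weaken strategyproofness, for example to the myopic notion of \cite{bl}.

Several questions remain. We do not know whether the dependence on $T$ in Theorem \ref{thm:structure} is necessary for offline rules. A bound $L_G(x)\le\delta$ in Lemma \ref{lem:joint} would remove it. For online rules, Theorem \ref{thm:online} is tight for a single voter, but the total number of exceptions over all voters might be $O(\Delta)$ rather than $n\Delta$. Our results also do not describe which ways of choosing among the dictator's approved alternatives preserve SP. Finally, it would be interesting to find an analogue for randomized rules that are strategyproof and proportional in expectation.

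\end{document}
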